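# Gaussian approximation over all sample sizes for recursive kernel-type estimators for spatial data, with the critical mixing exponent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Spatial data; Stochastic approximation algorithm; Strong mixing; Boundary crossing; Integral test

**Abstract.** We study recursive kernel-type estimators computed from a random field on $\mathbb Z^N$ whose sites are visited in an arbitrary deterministic order. The stepsize and the bandwidth vary regularly with exponents $-\alpha$ and $-a$. The covariate is $d$-dimensional, the response has $p>2$ moments, and the field is strongly mixing with polynomial exponent $\theta$. Assume regularity of the kernel and of the one- and two-site laws, the usual lower bound on the stepsize, and
$$N/\theta+1/p<\tfrac12\min\{1,(\alpha-ad)(1+N/\theta)\}.$$
We consider the probability that the centered, standardized estimator stays within a given band at every point of a cube and at every sample size $n\ge m$. We prove that it differs from the same probability for a distribution-free Gaussian recursion by at most a constant times a negative power of $m$, uniformly over all bands. This yields a rate in the central limit theorem and an integral test for the maximal deviation on any compact subset of the cube. When the inequality is strictly reversed and the kernel does not vanish at the origin, the approximation fails for some stationary field and some order of the sites. The case of equality is left open.

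## 1. Introduction

Kernel estimation goes back to Rosenblatt (1956) and Parzen (1962), and its recursive form to Wolverton and Wagner (1969). For independent data, Mokkadem et al. (2009) obtained a central limit theorem and a law of the iterated logarithm for density estimators defined by stochastic approximation. Huang et al. (2014) proved results of both kinds for recursive estimators in time series. For mixing random fields, the nonrecursive estimator was studied by Tran (1990), Carbon et al. (1997) and El Machkouri (2011), and recursive estimators by Amiri et al. (2016) and El Machkouri and Reding (2021). Our starting point is the paper of Bouzebda and Slaoui (2018), which introduces the general spatial estimator considered below and gives its asymptotic normality and its exact strong rate at a fixed point.

Results that are uniform in the point have mostly been developed along other lines. Einmahl and Mason (2000) found exact uniform rates for nonrecursive estimators with independent data. Gaussian approximations over high-dimensional rectangles are due to Chernozhukov et al. (2013, 2017a). They were extended to time series by Chang et al. (2024) and to spatial data by Kurisu et al. (2024), always for one sample size at a time. Bonnerjee and Karmakar (2026) give a coupling valid at all scales for real-valued partial sums of functions of independent innovations. Musta and Patilea (2026) construct time-uniform bands for conditional hazard and survival functions by a union bound, and indicate a joint, time-uniform Gaussian approximation as a possible refinement.

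A recursive estimator is a curve that is inspected after every observation. This work approximates the joint behavior of the whole infinite sequence of curves under spatial dependence, and finds the mixing exponent that such an approximation requires.

Let $(Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i}))_{\mathbf i\in\mathbb Z^N}$ be a random field with values in $\mathbb R^d\times\mathbb R$, each $Z_{\mathbf i}$ being distributed as $(X,Y)$. Let $s_1,s_2,\dots$ be any deterministic sequence of distinct sites, and write $(X_i,Y_i)=Z_{s_i}$. Given a measurable function $f$, coefficients $c_f,d_f$, a kernel $K$, stepsizes $\gamma_n$ and bandwidths $h_n$, set $\widehat\Psi_0=0$ and
$$\widehat\Psi_n(x)=(1-\gamma_n)\widehat\Psi_{n-1}(x)+\gamma_nh_n^{-d}\{c_f(x)f(Y_n)+d_f(x)\}K\Big(\frac{x-X_n}{h_n}\Big).\tag{1.1}$$
Suitable choices of $f,c_f,d_f$ give the density estimator, the linearized Nadaraya–Watson estimator, and the linearized estimator of a conditional distribution function at a given level. We compare (1.1) with the recursion $G_0=0$,
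$$G_n(x)=(1-\gamma_n)G_{n-1}(x)+\gamma_nh_n^{-d}\int K\Big(\frac{x-u}{h_n}\Big)W_n(du),\tag{1.2}$$
where the $W_n$ are independent Gaussian white noises on $\mathbb R^d$ and continuous versions are taken. The law of $(G_n)$ involves neither the field nor the sites.

Section 2 states the Gaussian approximation (Theorem 1), its almost sure consequences (Theorem 2) and the optimality of the mixing exponent (Theorem 3). Section 3 lists open questions, and Section 4 contains the proofs.

## 2. Assumptions and main results

We use the following class, due to Galambos and Seneta (1973).

**Definition 1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(\gamma)$ if $n(1-v_{n-1}/v_n)\to\gamma$.

Fix a compact cube $I\subset\mathbb R^d$. Distances in $\mathbb Z^N$ are taken in the maximum norm.

**(A1)** $K$ is Lipschitz, $\int K=1$, $|K(z)|+|\nabla K(z)|\le C(1+|z|)^{-d-1}$ almost everywhere, and the Fourier transform $\widehat K$ is integrable.

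**(A2)** $0<\gamma_n\le1$, $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $0<\alpha\le1$, $(h_n)\in\mathcal{GS}(-a)$ with $0<a<\alpha/d$, and $\lim n\gamma_n\in((\alpha-ad)/2,\infty]$.

**(A3)** (i) $X$ has a bounded density $g$. For some $p\in(2,\infty]$, $\mathbb E|f(Y)|^p<\infty$ and $u\mapsto\mathbb E(|f(Y)|^p\mid X=u)g(u)$ is bounded. For $p=\infty$ this means that $f(Y)$ is bounded.

(ii) For some $\beta>0$, the functions $c_f,d_f$ are $\beta$-Hölder on $I$, and the functions $g_k(u)=\mathbb E(f(Y)^k\mid X=u)g(u)$, $k=0,1,2$, satisfy $|g_k(u)-g_k(x)|\le C|u-x|^\beta$ for $x\in I$, $u\in\mathbb R^d$.

(iii) $V=c_f^2g_2+2c_fd_fg_1+d_f^2g_0$ is positive on $I$.

**(A4)** (i) The pairs $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, have densities bounded by a common constant.

(ii) There are $\theta>0$ and finite constants $C_k$, $k\ge1$, such that
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le C_k\operatorname{dist}(S,S')^{-\theta}$$
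whenever $S,S'$ are disjoint finite sets, $|S|\le k$, $A\in\sigma(Z_{\mathbf i}:\mathbf i\in S)$ and $B\in\sigma(Z_{\mathbf i}:\mathbf i\in S')$.

The Gaussian kernel satisfies (A1), and so does any product of compactly supported univariate Lipschitz kernels. The growth of $C_k$ is unrestricted, so (A4)(ii) covers the usual spatial mixing condition with factor $\min(|S|,|S'|)$. Stationarity is not assumed.

Put $\xi=\lim(n\gamma_n)^{-1}$ and $\Lambda=2-(\alpha-ad)\xi>0$. The variance $\sigma_n^2$ of $G_n(x)$ does not depend on $x$, and Lemma 1 shows that
$$\sigma_n^2\sim\Lambda^{-1}\|K\|_2^2\,\gamma_nh_n^{-d}.\tag{2.1}$$
Define
$$T_n(x)=\frac{\widehat\Psi_n(x)-\mathbb E\widehat\Psi_n(x)}{\sigma_n\sqrt{V(x)}},\qquad T_n^*(x)=\frac{G_n(x)}{\sigma_n}.$$
A *band* is any deterministic family $J=(J_n(x))_{n\ge1,x\in I}$ of closed, possibly unbounded, intervals. Let
$$\mathcal D_m=\sup_J\Big|\mathbb P\big(T_n(x)\in J_n(x)\ \ \forall n\ge m,\ \forall x\in I\big)-\mathbb P\big(T_n^*(x)\in J_n(x)\ \ \forall n\ge m,\ \forall x\in I\big)\Big|.$$

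**Theorem 1 (Gaussian approximation).** *Assume (A1)–(A4) and*
$$\frac N\theta+\frac1p<\frac12\min\Big\{1,\ (\alpha-ad)\Big(1+\frac N\theta\Big)\Big\}.\tag{2.2}$$
*Then there are $C,\delta_0>0$, independent of the sequence of sites, such that $\mathcal D_m\le Cm^{-\delta_0}$ for all $m\ge1$.*

**Remark 1.** Constraining a single pair $(n,x)$ gives
$$\sup_{x\in I}\sup_{z\in\mathbb R}|\mathbb P(T_n(x)\le z)-\Phi(z)|\le Cn^{-\delta_0},$$
where $\Phi$ is the standard normal distribution function. The bias is deterministic and the band is arbitrary. One may therefore center $\widehat\Psi_n$ at its target $c_fg_1+d_fg_0$, provided that the standardized bias is added to $T_n^*$.

Since the horizon is infinite, Theorem 1 also determines almost sure rates. Let $\mathcal N_E(\epsilon)$ be the largest number of points of $E$ with mutual distances at least $\epsilon$.

**Theorem 2 (Integral test).** *Under the assumptions of Theorem 1, let $E\subset I$ be compact and nonempty. Let $(u_n)$ be positive, eventually nondecreasing, and tend to infinity. Then $\mathbb P(\sup_ET_n>u_n\text{ infinitely often})$ equals $0$ or $1$ according as*
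$$\sum_n\gamma_n\,u_n\,\mathcal N_E(h_n/u_n)\,e^{-u_n^2/2}\tag{2.3}$$
*converges or diverges. The same holds for $-T_n$ and $|T_n|$.*

**Corollary 1.** *Under the same assumptions, almost surely,*
$$\limsup_{n\to\infty}\frac{\sup_{x\in E}\pm T_n(x)}{\sqrt{2\log\big(\mathcal N_E(h_n)\sum_{i\le n}\gamma_i\big)}}=1.$$
*In particular, almost surely,*
$$\limsup_{n\to\infty}\sqrt{\frac{h_n^d}{2\gamma_n\log n}}\ \sup_{x\in I}\frac{|\widehat\Psi_n(x)-\mathbb E\widehat\Psi_n(x)|}{\sqrt{V(x)}}=\|K\|_2\sqrt{\frac{1-\alpha+ad}{\Lambda}}.$$

The choice $E=\{x\}$ gives the exact pointwise rate. The next theorem shows that (2.2) can be improved at most in the case of equality.

**Theorem 3 (Optimality).** *Assume (A1), (A2) and $K(0)\ne0$. Take $I=[-1,1]^d$, $f(y)=y$, $c_f=1$ and $d_f=0$. Let $p\in(2,\infty]$ and $\theta>0$ satisfy (2.2) with "$>$" in place of "$<$". Then there are a strictly stationary field satisfying (A3) and (A4), an enumeration of $\mathbb N^N$, and $\varepsilon>0$ such that*
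$$\limsup_{n\to\infty}n^{-\varepsilon}\sup_{x\in I}|T_n(x)|=\infty\quad\text{almost surely},$$
*and $\mathcal D_m\to1$.*

**Remark 2.** For bounded $f$, $\alpha=1$ and the usual choice $a=1/(d+4)$, condition (2.2) reads $\theta>N\max\{2,1+d/2\}$. For $d\le2$ this is the exponent $2N$ that appears in the pointwise theorem of El Machkouri (2011). For $\alpha=1$ and $\theta\to\infty$, it becomes $ad<1-2/p$, the bandwidth exponent of Einmahl and Mason (2000) for independent data.

Our assumptions are not in every respect weaker than those of the pointwise theorems. In particular, (A1) asks for more smoothness of $K$ than Bouzebda and Slaoui (2018) do.

## 3. Concluding remarks

Under (A1)–(A4) and (2.2), neither the spatial dependence nor the order of the sites has an asymptotic effect on the probability of ever leaving a band. We have not treated equality in (2.2), where slowly varying factors should matter, and we have not optimized $\delta_0$. Theorem 3 concerns the worst case over fields and orders, so a particular sparse design may allow weaker mixing. Uniformity over an infinite class of functions $f$ is another natural question.

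## 4. Proofs

The proof of Theorem 1 uses several known devices:

- Gaussian interpolation with smoothing, as in Chernozhukov et al. (2013);
- expansions over nested neighborhoods, which go back to Tikhomirov (1980); see Liu and Austern (2022) for high-order expansions on random fields;
- the largest-gap method of Doukhan and Louhichi (1999);
- Fourier inversion of the kernel, as in Bierens (1983);
- the balance between truncation level and dependence range found in the Fuk–Nagaev inequality of Rio (2017).

The difficulty specific to our problem is that neighboring sites may have very different ranks in the enumeration. We handle it by replacing dyadic groups of observations by Gaussian ones in chronological order. Every remaining neighbor then has a comparable or smaller influence.

Below, $c,C$ are positive constants that may change from line to line. We use standard properties of regularly varying sequences, Dudley's entropy bound, the inequalities of Borell and Slepian, and the following facts.

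**(F1)** (Doukhan, 1994.) Let $U,U'$ be measurable for two $\sigma$-fields with strong mixing coefficient $\mathfrak a$. Then $|\operatorname{Cov}(U,U')|\le C\mathfrak a^{1-2/p}\|U\|_p\|U'\|_p$ for $2<p\le\infty$.

**(F2)** (Nazarov's inequality; Chernozhukov et al., 2017b.) If $G$ is a centered Gaussian vector in $\mathbb R^k$ with unit variances, then $\mathbb P(G\le z+\epsilon)-\mathbb P(G\le z)\le\epsilon(\sqrt{2\log k}+2)$ for all $z\in\mathbb R^k$ and $\epsilon>0$.

**(F3)** (Kochen and Stone, 1964.) If $\sum\mathbb P(A_j)=\infty$, then
$$\mathbb P(A_j\text{ i.o.})\ge\limsup_n\frac{(\sum_{j\le n}\mathbb P(A_j))^2}{\sum_{i,j\le n}\mathbb P(A_i\cap A_j)}.$$

### 4.1. Preliminary lemmas

Set
$$\Gamma_n=\sum_{i\le n}\gamma_i,\qquad M_n=\frac{h_n^d}{\gamma_n},\qquad v_{n,i}=\frac{M_i^{-1/2}}{\sigma_n}\prod_{j=i+1}^n(1-\gamma_j),$$
and $\varphi_x(y)=\{c_f(x)f(y)+d_f(x)\}/\sqrt{V(x)}$. Then $T_n(x)$ is the centered version of $\sum_{i\le n}v_{n,i}M_i^{-1/2}\varphi_x(Y_i)K((x-X_i)/h_i)$, and
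$$T_n^*(x)=\sum_{i\le n}v_{n,i}M_i^{-1/2}\int K((x-u)/h_i)\,W_i(du).$$

**Lemma 1.** *Under (A1) and (A2), relation (2.1) holds, and there is $\kappa\in(0,1]$ such that, for $i\le n$,*
$$\log(n/i)\le C(\Gamma_n-\Gamma_i),\qquad v_{n,i}\le C(i/n)^\kappa e^{-\kappa(\Gamma_n-\Gamma_i)}.\tag{4.1}$$
*For large $n$, the window $\mathcal W_n=\{i\le n:\Gamma_n-\Gamma_i\le1\}$ has cardinality of order $1/\gamma_n$. On this window, $i\asymp n$ and $v_{n,i}\asymp1$.*

*Proof.* The first inequality follows from $1/j\le C\gamma_j$. By (A2),
$$e_j:=(1-\gamma_j)^2M_j/M_{j-1}=1-(\Lambda+o(1))\gamma_j.$$
The numbers $x_n=M_n\sigma_n^2/\|K\|_2^2$ satisfy $x_n=e_nx_{n-1}+\gamma_n$. Thus $x_n-1/\Lambda=e_n(x_{n-1}-1/\Lambda)+o(\gamma_n)$. Since $\Gamma_n\to\infty$, we get $x_n\to1/\Lambda$, which is (2.1). It follows that $v_{n,i}^2\asymp\prod_{j=i+1}^ne_j$. The other assertions follow from this, the first inequality and regular variation. ∎

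Because $\gamma_i\le1$, we also have $\sum_{i\le n}\gamma_ie^{-\kappa(\Gamma_n-\Gamma_i)}\le C$. Put
$$\mu=\frac{\alpha-ad}2,\qquad\nu=\frac{N+\theta/p}{N+\theta}.$$
Condition (2.2) says that $N/\theta+1/p<1/2$ and $\nu<\mu$.

Until the end of Section 4.2 we work under the assumptions of Theorem 1. As (2.2) is strict, we may take $p<\infty$. Decreasing $\beta$, we may also assume $\beta\le\min\{1/2,\ d(1-2/p-2N/\theta)\}$. Let
$$r_i=\lceil i^{1/(N+\theta)}\rceil,\qquad y_i=r_i^{\theta/p},\qquad\varepsilon=(\mu-\nu)/2.$$
Since $M_i^{1/2}=i^{\mu+o(1)}$,
$$M_i^{-1/2}y_ir_i^N\le Ci^{-\varepsilon},\qquad M_i^{-1/2}y_i^{1-p}\le Ci^{-1-\varepsilon}.\tag{4.2}$$
In $\varphi_x(Y_i)K((x-X_i)/h_i)$, replace $f(Y_i)$ by $f(Y_i)\mathbf 1\{|f(Y_i)|\le y_i\}$ and center the result. Call this variable $\eta_i(x)$, and put
$$\overline T_n(x)=\sum_{i\le n}v_{n,i}M_i^{-1/2}\eta_i(x).$$
Uniformly in $x,x'\in I$, for $l\in\{1,2,p\}$ and $i\ne j$,
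$$|\eta_i(x)|\le Cy_i,\qquad\mathbb E|\eta_i(x)|^l\le Ch_i^d,\qquad\mathbb E|\eta_i(x)\eta_j(x')|\le C(h_ih_j)^{d(1-1/p)}.\tag{4.3}$$
To see the last bound, let $K_i,K_j$ be the absolute values of the two kernel factors. Hölder's inequality for the measure $K_iK_j\,d\mathbb P$, with exponents $p$, $p$ and $p/(p-2)$, bounds the uncentered moment by $Ch_i^{d/p}h_j^{d/p}(\mathbb EK_iK_j)^{1-2/p}$. Now use (A4)(i). Centering adds $O(h_i^dh_j^d)$.

Let $\mathcal K(e)=\int K(z)K(z+e)\,dz$. Then
$$\big|\mathbb E\eta_i(x)\eta_i(x')-h_i^d\mathcal K((x'-x)/h_i)\big|\le Ch_i^d(h_i^\beta+y_i^{2-p}).\tag{4.4}$$
Indeed, truncation costs $O(h_i^dy_i^{2-p})$ and centering costs $O(h_i^{2d})$. Moreover,
$$\mathbb E(\varphi_x(Y)\varphi_{x'}(Y)\mid X=u)g(u)=1+O(|x-u|^\beta+|x'-u|^\beta),$$
and $\int|z|^\beta|K(z)|\,dz<\infty$.

In the next two lemmas, $t\ge1$ is an integer and $r,y,h,M,\gamma$ stand for $r_t,y_t,h_t,M_t,\gamma_t$. For $j\ge t$, let
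$$\mathcal H_j=\{z\,\eta_j(x):x\in I,\ |z|\le y/y_j\}.$$
These variables satisfy (4.3) with $y$ and $h$ in place of the individual truncation levels and bandwidths.

**Lemma 2.** *Fix an integer $q$. Let $B$ be a set of indices $j\ge t$ whose sites have diameter at most $2qr$. Let $i\in B$, and let $\psi_{l,j}\in\mathcal H_j$ for $0\le l\le q$, $j\in B$. Then, for $1\le k\le q$,*
$$\sum_{j\in B\setminus\{i\}}|\mathbb E\psi_{0,i}\psi_{1,j}|\le Ch^{d+\beta},\qquad\sum_{j_1,\dots,j_k\in B}|\mathbb E\psi_{0,i}\psi_{1,j_1}\cdots\psi_{k,j_k}|\le Ch^d(yr^N)^{k-1}.$$

*Proof.* Suppose that the $k+1$ factors are split into two nonempty groups whose sites are at distance $\ell\ge1$. Keep one factor in each group and bound the others by $Cy$. By (F1) and (4.3), the covariance of the two products is at most $Cy^{k-1}\phi(\ell)$ in absolute value, where
$$\phi(\ell)=h^{2d/p}\min(h^{2d},\ell^{-\theta})^{1-2/p}.$$
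Since $\theta(1-2/p)>2N$, splitting the sum at $\ell=h^{-2d/\theta}$ gives
$$\sum_{\ell\ge1}\ell^{N-1}\phi(\ell)\le Ch^{2d(1-1/p-N/\theta)}\le Ch^{d+\beta}.$$
This proves the first bound.

Let $A_k$ be the supremum of the second sum over $i\in B$ and the choices of $\psi$. For a given tuple, let $\ell$ be the largest distance between the two groups over all splits. If $\ell=0$, all indices coincide and the term is at most $Ch^dy^{k-1}$.

If $\ell\ge1$, the graph joining factors whose sites are at distance at most $\ell$ is connected. Any spanning tree of this graph has an edge of length exactly $\ell$. Hence there are at most $C\ell^{Nk-1}$ such tuples. For each of them, write the moment as a covariance plus a product of two expectations, using an optimal split. A group with a single factor has mean zero. Since $\ell\le2qr$ and $|B|\le Cr^N$, we obtain
$$A_k\le Ch^d(yr^N)^{k-1}+Cr^N\sum_{l=1}^{k-2}A_lA_{k-1-l}.$$
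Induction completes the proof, because $r^Nh^d\le C(yr^N)^2$. ∎

Let $\mathcal B$ be a finite set of triples $b=(n,x,\pm)$ with $n\ge m$ and $x\in I$. Write $\overline T_b=\pm\overline T_n(x)$ and $T_b^*=\pm T_n^*(x)$. For $z\in\mathbb R^{\mathcal B}$, define
$$F(w)=\exp\Big(-\sum_{b\in\mathcal B}e^{w_b-z_b}\Big).$$

**Lemma 3.** *For every sufficiently small $\delta>0$ there is a constant $C$, independent of $m,\mathcal B,z$ and the sites, such that*
$$\big|\mathbb EF((n^\delta\overline T_b)_b)-\mathbb EF((n^\delta T_b^*)_b)\big|\le Cm^{-\delta}.$$

*Proof.* Take $\delta\le\min(\kappa/2,\varepsilon/4)$ and an integer $q\ge\max(2,2/\varepsilon)$.

*Step 1: derivatives and weights.* Put $\Theta=\sum_be^{w_b-z_b}$. Direct differentiation shows that, for fixed $k\ge1$ and $L>0$,
$$\sum_{b_1,\dots,b_k}\ \sup_{\|w'-w\|_\infty\le L}|\partial_{b_1}\cdots\partial_{b_k}F(w')|\le C(\Theta+\dots+\Theta^k)\exp(-e^{-L}\Theta)\le C.\tag{4.5}$$
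Consequently the functions
$$U_b(w)=\sum_{k=1}^q\sum_{b_1,\dots,b_k}\ \sup_{\|w'-w\|_\infty\le L}|\partial_b\partial_{b_1}\cdots\partial_{b_k}F(w')|$$
satisfy $\sum_bU_b\le C$.

The two vectors in the lemma are the finite sums $\sum_i\zeta_i$ and $\sum_i\zeta_i^*$. Here
$$\zeta_{i,b}=\pm\omega_{i,b}M_i^{-1/2}\eta_i(x),\qquad\omega_{i,b}=n^\delta v_{n,i}\mathbf 1\{i\le n\},$$
and $\zeta_i^*$ is defined with the white noise integral in place of $\eta_i(x)$. By (4.1), for $i\le n$,
$$\omega_{i,b}\le Cm^{-\delta}i^{2\delta}e^{-\kappa(\Gamma_n-\Gamma_i)}.\tag{4.6}$$
Fix $t\in\{1,2,4,\dots\}$ and put $\lambda=t^{2\delta}M^{-1/2}yr^N$. By (4.2), $\lambda\le Ct^{-\varepsilon/2}$, so $\lambda^q\le C/t$. The sequence $j^{2\delta}M_j^{-1/2}y_j$ varies regularly with negative index. Therefore, for all $j\ge t$,
$$M_j^{-1/2}y_j\max_b\omega_{j,b}\le Cm^{-\delta}\lambda r^{-N},\qquad\zeta_{j,b}\in Ct^{2\delta}M^{-1/2}\mathcal H_j.\tag{4.7}$$
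For $t\le i<2t$ we also have $\zeta_{i,b}\in C\omega_{i,b}M^{-1/2}\mathcal H_i$.

*Step 2: expansion around one site.* Let $S=\sum_{j\ge t}\tau_j\zeta_j$ with constants $\tau_j\in[0,1]$, and fix $i\in[t,2t)$. Put $B_0=\emptyset$ and $S_0=S$. For $1\le l\le q$, put
$$B_l=\{j\ge t:\|s_j-s_i\|\le lr\},\qquad\Delta_l=\sum_{j\in B_l\setminus B_{l-1}}\tau_j\zeta_j,\qquad S_l=S_{l-1}-\Delta_l.$$
By (4.7), $\|\Delta_l\|_\infty\le C\lambda$. Choose the constant $L$ so that $\sum_l\|\Delta_l\|_\infty\le L$.

Apply Taylor's formula to $\nabla F(S_0)[\zeta_i]$ at $S_1$. Keep the term of order zero and expand each of the other terms at $S_2$. Continue in this way, placing in the remainder the terms of total degree $q$ in the $\Delta_l$. By (4.5),
$$\nabla F(S)[\zeta_i]=\sum_{\mathbf k}\frac{\nabla^{1+|\mathbf k|}F(S_{l+1})[\zeta_i,\Delta_1^{\otimes k_1},\dots,\Delta_l^{\otimes k_l}]}{k_1!\cdots k_l!}+O(m^{-\delta}\lambda^{q+1}).\tag{4.8}$$
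The sum runs over $l\ge0$ and $\mathbf k=(k_1,\dots,k_l)$ with positive entries and $|\mathbf k|=k_1+\dots+k_l<q$. In each term, the sites in $S_{l+1}$ are at distance more than $r$ from the sites inside the brackets.

*Step 3: decoupling.* Fourier inversion gives
$$\eta_j(x)=(2\pi)^{-d}\int\widehat K(e)\,e^{\mathrm ie\cdot x/h_j}\,\frac{c_f(x)\chi_j^1(e)+d_f(x)\chi_j^0(e)}{\sqrt{V(x)}}\,de,$$
where $\chi_j^0(e),\chi_j^1(e)$ are functions of $Z_{s_j}$ that are bounded by $2y_j$ and do not depend on $x$.

Take a term of (4.8) with $|\mathbf k|=k$. Expand the $\Delta$'s into at most $Cr^{Nk}$ tuples of sites, and insert this representation in each of the $k+1$ factors. For fixed frequencies, the product of the $\chi$'s does not depend on the coordinates $b,b_1,\dots,b_k$. The sum over these coordinates is thus a single scalar function of $S_{l+1}$, controlled by (4.5). Apply (F1) with $p=\infty$ to these two scalar variables, and integrate over the frequencies. By (4.7), replacing the derivative by its expectation changes the expectation of the term by at most
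$$Cr^{Nk}r^{-\theta}(m^{-\delta}\lambda r^{-N})^{k+1}\le Cm^{-\delta}\lambda/t.$$
The remainder in (4.8) obeys the same bound.

*Step 4: the decoupled terms.* The term with $k=0$ vanishes, since $\mathbb E\zeta_i=0$. For $k\ge2$, Lemma 2 and the identity $h^d/M=\gamma$ bound each coordinate of the mixed moment by $C\omega_{i,b}\gamma t^{2\delta}\lambda^{k-1}$.

For $k=1$, Lemma 2 and (4.4) give
$$|\mathbb E\zeta_{i,b}\Delta_{1,b'}-\tau_i\Sigma_{i,bb'}|\le C\omega_{i,b}\gamma t^{2\delta}(h^\beta+y^{2-p}),$$
where $\Sigma_i$ is the covariance matrix of $\zeta_i^*$. Also $|\Sigma_{i,bb'}|\le C\omega_{i,b}\gamma t^{2\delta}$ and
$$\sum_{b'}|\partial_b\partial_{b'}F(S_2)-\partial_b\partial_{b'}F(S)|\le C\lambda U_b(S).$$
Writing $\epsilon(t)=\lambda+h^\beta+y^{2-p}$, we conclude that
$$\big|\mathbb E\nabla F(S)[\zeta_i]-\tau_i\mathbb E\langle\Sigma_i,\nabla^2F(S)\rangle\big|\le Cm^{-\delta}\frac\lambda t+C\gamma t^{2\delta}\epsilon(t)\sum_b\omega_{i,b}\,\mathbb EU_b(S).\tag{4.9}$$
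The vector $S$ does not depend on $i$, and (4.6) gives $\sum_{t\le i<2t}\gamma\,\omega_{i,b}\le Cm^{-\delta}t^{2\delta}$. Hence the sum of (4.9) over $t\le i<2t$ is at most $Cm^{-\delta}t^{4\delta}\epsilon(t)$. Since $\epsilon(t)\le Ct^{-c}$ with $c$ independent of $\delta$, this is at most $Cm^{-\delta}t^{-\delta}$ for small $\delta$.

*Step 5: replacement.* For $0\le\tau\le1$, let
$$S^\tau=\sum_{j<t}\zeta_j^*+\sum_{t\le i<2t}\big(\sqrt\tau\,\zeta_i+\sqrt{1-\tau}\,\zeta_i^*\big)+\sum_{j\ge2t}\zeta_j,$$
with the white noises independent of the field. Gaussian integration by parts yields
$$\frac d{d\tau}\mathbb EF(S^\tau)=\frac1{2\sqrt\tau}\sum_{t\le i<2t}\mathbb E\Big(\nabla F(S^\tau)[\zeta_i]-\sqrt\tau\,\langle\Sigma_i,\nabla^2F(S^\tau)\rangle\Big).$$
Conditioning on the white noises only changes $z$, so (4.9) applies. Thus $|\mathbb EF(S^1)-\mathbb EF(S^0)|\le Cm^{-\delta}t^{-\delta}$. Summing over $t=1,2,4,\dots$ proves the lemma. ∎

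### 4.2. Proof of Theorem 1

We may assume that $m$ is large. It suffices to treat $m\le n\le m'$ with constants independent of $m'$, and then let $m'\to\infty$. Fix $\delta$ as in Lemma 3 and put $\epsilon_n=n^{-\delta/2}$.

*Truncation and discretization.* Since $n^\delta v_{n,i}\le Ci^\delta$, (4.2) gives
$$\mathbb E\sup_n\Big(n^\delta\sup_I|T_n-\overline T_n|\Big)\le C\sum_ii^\delta M_i^{-1/2}y_i^{1-p}<\infty.$$
Moreover $|\overline T_n(x)-\overline T_n(x')|\le Cn^C|x-x'|^\beta$ and $\|T_n^*(x)-T_n^*(x')\|_2\le Cn^C|x-x'|$.

We can therefore partition $I$ into at most $Cn^C$ cells with two properties. The oscillation of $\overline T_n$ on each cell is at most $\epsilon_n/2$. By Dudley's bound, the largest oscillation of $T_n^*$ on a cell has expectation at most $Cn^{-3}$. Choose one point in each cell. By Markov's inequality, outside an event of probability $Cm^{-\delta/2}$,
$$|T_n(x)-\overline T_n(x')|\le\epsilon_n,\qquad|T_n^*(x)-T_n^*(x')|\le\epsilon_n\tag{4.10}$$
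for all $n\ge m$ and $x\in I$, where $x'$ is the chosen point of the cell of $x$.

Write the band as constraints $\pm T_n(x)\le u_n^\pm(x)$. For $b=(n,x',\pm)$, let $u_b$ be the infimum of $u_n^\pm$ over the cell of $x'$. If some $u_b=-\infty$, both events in $\mathcal D_m$ are empty. Discard the coordinates with $u_b=+\infty$, and set
$$\mathcal R_k=\{w:w_b\le u_b+k\epsilon_n\text{ for all }b\}.$$
On the event (4.10), $\overline T\in\mathcal R_{-1}$ implies that $T$ stays in the band, which in turn implies $\overline T\in\mathcal R_1$. The same implications hold for $T^*$.

*Smoothing.* Take $z_b=n^\delta(u_b+k\epsilon_n)$. If $w\in\mathcal R_{k-1}$, then
$$F((n^\delta w_b)_b)\ge1-C\sum_{n\ge m}n^Ce^{-n^{\delta/2}}\ge1-C/m.$$
If $w\notin\mathcal R_{k+1}$, then $F((n^\delta w_b)_b)\le C/m$. Lemma 3 with $k=\pm2$ gives
$$\mathbb P(\overline T\in\mathcal R_1)\le\mathbb P(T^*\in\mathcal R_3)+Cm^{-\delta},\qquad\mathbb P(\overline T\in\mathcal R_{-1})\ge\mathbb P(T^*\in\mathcal R_{-3})-Cm^{-\delta}.$$
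The two band probabilities thus differ by at most $Cm^{-\delta/2}+\mathbb P(T^*\in\mathcal R_3\setminus\mathcal R_{-3})$.

*Anticoncentration.* On the last event there is a $t=2^jm$ for which the coordinates with $t\le n<2t$ all satisfy $T_b^*\le u_b+3\epsilon_t$ but do not all satisfy $T_b^*\le u_b-3\epsilon_t$. There are at most $Ct^C$ such coordinates. By (F2), the probability of the event is at most
$$C\sum_{j\ge0}(2^jm)^{-\delta/2}\sqrt{\log(2^jm)}\le Cm^{-\delta/3}.$$
The theorem follows with $\delta_0=\delta/3$. ∎

### 4.3. Proofs of Theorem 2 and Corollary 1

Take $J_n(x)=(-\infty,u_n]$ on $E$ and $J_n(x)=\mathbb R$ elsewhere, and let $m\to\infty$ in Theorem 1. This reduces the problem to $T^*$. The same reduction applies to $-T$, and the statement for $|T|$ follows from these two. For $T^*$ we use the classical second moment method; an entropy test of a similar form appears in Khoshnevisan et al. (2006). The argument for $T^*$ uses only (A1) and (A2).

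*Correlations.* For large $n\le n'$, we have $\mathbb ET_n^*(x)T_{n'}^*(x')=D_{n,n'}R_n(x-x')$, where
$$D_{n,n'}=\prod_{j=n+1}^{n'}\Big(1-\frac{\|K\|_2^2\gamma_j}{M_j\sigma_j^2}\Big)^{1/2},\qquad R_n(e)=\sum_{i\le n}v_{n,i}^2\gamma_i\,\mathcal K(e/h_i).$$
By (A1), Plancherel's identity and $\widehat K(0)=1$, we have $\mathcal K(0)-\mathcal K(e)\asymp\min(1,|e|^2)$ and $|\mathcal K(e)|\le C(1+|e|)^{-1}$. Also $c\le h_i/h_n\le Cn/i$ for $i\le n$. Lemma 1 now gives
$$-\log D_{n,n'}\asymp\Gamma_{n'}-\Gamma_n,\quad c\min\Big(1,\frac{|e|^2}{h_n^2}\Big)\le1-R_n(e)\le C\frac{|e|^2}{h_n^2},\quad|R_n(e)|\le C\Big(\frac{h_n}{|e|}\Big)^\kappa.\tag{4.11}$$

*Reductions.* Let $\phi_n(u)=u\,\mathcal N_E(h_n/u)e^{-u^2/2}$. Since $\mathcal N_E(\epsilon/z)\le Cz^d\mathcal N_E(\epsilon)$ for $z\ge1$, we have $\phi_n(u')\le C\phi_n(u)$ for $1\le u\le u'$.

The series (2.3) converges for the boundary $3\sqrt{\log n}$. Replacing $u_n$ by $\min(u_n,3\sqrt{\log n})$ therefore does not affect its convergence. Once the convergence half is proved for $3\sqrt{\log n}$, this replacement does not affect the event either, up to a null set. So we may assume $u_n=O(\sqrt{\log n})$, and then $\gamma_nu_n^2\to0$.

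Starting from a large $n_1$, put $w_k=u_{n_k}$ and let $n_{k+1}$ be the first $n$ with $\Gamma_n-\Gamma_{n_k}\ge w_k^{-2}$. This increment is at most $2w_k^{-2}$. Let $E_k$ be an $(h_{n_k}/w_k)$-separated subset of $E$ of largest cardinality, and write $\overline\Phi=1-\Phi$. For $n_k<n\le n_{k+1}$,
$$c\,\phi_{n_{k+1}}(w_{k+1})\le\phi_n(u_n)\le C\phi_{n_k}(w_k).$$
Hence (2.3) converges if and only if $\sum_k|E_k|\overline\Phi(w_k)<\infty$.

*Convergence.* Fix $x_0\in E_k$. On the set $n_k\le n<n_{k+1}$, $|x-x_0|\le h_{n_k}/w_k$, write $T^*=\varrho\,T^*_{n_k}(x_0)+T'$. Here $0\le\varrho\le1$ is the correlation with $T^*_{n_k}(x_0)$, and $T'$ is independent of that variable.

By (4.11) and the inequalities of Dudley and Borell, $H=w_k\sup T'\ge0$ has a sub-Gaussian tail, uniformly in $k$ and $x_0$. The probability that $T^*$ exceeds $w_k$ on this set is thus at most
$$\mathbb P(H>w_k^2/2)+\mathbb E\big[\overline\Phi(w_k-H/w_k);\,H\le w_k^2/2\big]\le Ce^{-cw_k^4}+C\overline\Phi(w_k)\mathbb Ee^H\le C\overline\Phi(w_k).$$
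These sets cover $[n_k,n_{k+1})\times E$, so the Borel–Cantelli lemma applies.

*Divergence.* Let $A_{k,x}=\{T_{n_k}^*(x)>w_k\}$ for $x\in E_k$. Consider two such events $A_{k,x},A_{l,x'}$ with $k\le l$, and let $\varrho$ be the corresponding correlation. If $\varrho\le w_l^{-2}$, then
$$\mathbb P(A_{k,x}\cap A_{l,x'})\le C\overline\Phi(w_k)\overline\Phi(w_l).$$
For $\varrho\le0$ this is Slepian's inequality. For $\varrho>0$ it follows by bounding the joint density by $C\exp(-(1-\varrho)(z^2+z'^2)/2)$.

If $\varrho>w_l^{-2}$, then
$$\mathbb P(A_{k,x}\cap A_{l,x'})\le C\overline\Phi(w_k)\exp(-c(1-\varrho)w_l^2).\tag{4.12}$$
To see this, bound the probability by $\overline\Phi(w_l)$ when $w_l\ge2w_k$, and by $\overline\Phi(w_k\sqrt{2/(1+\varrho)})$ otherwise.

For fixed $(k,x)$, the exponential factors in (4.12) have a uniformly bounded sum. Indeed, put $\ell=\Gamma_{n_l}-\Gamma_{n_k}+|x-x'|^2/h_{n_k}^2$. By (4.11), $1-\varrho\ge c\min(1,\ell)$.

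- If $\ell\le1$, then $h_{n_l}\asymp h_{n_k}$. The separation of $E_l$ and the inequality $w_l^2(\Gamma_{n_l}-\Gamma_{n_k})\ge l-k$ bound the sum by $C\sum_{l\ge k}e^{-c(l-k)}$.
- If $\ell>1$, group the pairs according to $2^j\le w_l<2^{j+1}$. By (4.11) and (4.1), $\varrho>w_l^{-2}$ forces $\Gamma_{n_l}-\Gamma_{n_k}\le Cj$, $|x-x'|\le C2^{Cj}h_{n_k}$ and $h_{n_k}/h_{n_l}\le C2^{Cj}$. There are at most $C2^{Cj}$ such pairs, and each contributes at most $e^{-c4^j}$.

By (F3), the boundary is exceeded infinitely often with positive probability. Apply this to $u_n+1/u_n$, whose series also diverges. The event $\{\limsup u_n(\sup_ET_n^*-u_n)\ge1\}$ then has positive probability. Finitely many white noises contribute $O(n^{-\kappa})$ to $T_n^*$, uniformly on $I$, so this is a tail event and has probability one. This proves Theorem 2. ∎

For Corollary 1, take $u_n^2=2z\log(\Gamma_n\mathcal N_E(h_n))$ for large $n$. This sequence is eventually nondecreasing. If $z=1$, the terms of (2.3) are at least $\gamma_n/\Gamma_n$, and the series diverges. If $z>1$, they are at most $C\gamma_n\Gamma_n^{-(1+z)/2}$, and it converges. The second assertion follows from (2.1) and $\log(\Gamma_n\mathcal N_I(h_n))\sim(1-\alpha+ad)\log n$. ∎

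### 4.4. Proof of Theorem 3

We construct a field with rare cubes on which the covariates nearly coincide and the responses share a sign. The hypothesis leaves two cases.

*Case 1: $\nu>\mu$.* Choose $z\in(0,1)$ with $\mu<z\nu<2\mu$, and put
$$\rho=\frac{zN}{N+\theta},\qquad\tau=\frac{z\theta}{p(N+\theta)}.$$
Then $\rho+\tau>\mu$ and $\rho<2\mu\le\min(\alpha,1-ad)$. Choose $\chi$ and $a'$ such that
$$\max\Big\{\frac\theta{N+\theta},\,ad\Big\}<\chi<1-\rho,\qquad a<a'<\chi/d.$$

*Case 2: $\nu\le\mu$ and $N/\theta+1/p>1/2$.* Here
$$2ad(1+N/\theta)\le2\alpha(1+N/\theta)-4(N/\theta+1/p)<\alpha.$$
The first inequality is $\nu\le\mu$. The second follows from $\alpha(1+2N/\theta)\le1+2N/\theta<4(N/\theta+1/p)$. Take $a'>a$ and $\chi>2a'd$, and put $\rho=\chi N/\theta$ and $\tau=a'd/p$. If $\chi$ is close enough to $2ad$, then
$$\chi+\rho<\alpha,\qquad ad-\chi+\rho+2\tau>0.\tag{4.13}$$

*The field.* For $t=2^k$, set
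$$R_k=2^{\lceil k\rho/N\rceil},\qquad\pi_k=t^{-\chi},\qquad H_k=t^\tau,\qquad\ell_k=t^{-a'}.$$
We use only levels $k\ge k_0$, where $\sum_{k\ge k_0}\pi_k<1/2$. Let $\psi$ be a smooth density supported in $I$.

Each lattice cube $Q$ of level $k$, meaning a translate of $\{1,\dots,R_k\}^N$, is *active* with probability $\pi_kR_k^{-N}$. It carries a symmetric sign and a center $x_Q$. The center has density $\psi$ in Case 1 and equals $0$ in Case 2. Each site $\mathbf i$ carries a symmetric sign, a standard Gaussian vector in $\mathbb R^d$, a vector $O_{\mathbf i}$ with density $\psi$, and a variable $A_{\mathbf i}$ uniform on $[1,2]$. All these variables are independent.

Almost surely each site lies in finitely many active cubes. Assign it to one of highest level, breaking ties lexicographically. If $\mathbf i$ is assigned to a cube $Q$ of level $k$, put
$$X_{\mathbf i}=x_Q+\ell_kO_{\mathbf i},\qquad Y_{\mathbf i}=\operatorname{sign}(Q)\,H_kA_{\mathbf i}.$$
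If $\mathbf i$ lies in no active cube, let $X_{\mathbf i}$ be its Gaussian vector and let $Y_{\mathbf i}$ be its own sign times $A_{\mathbf i}$. The field is strictly stationary, and by symmetry $g_1=0$ and $\mathbb E\widehat\Psi_n=0$.

*The assumptions.* Suppose that $\operatorname{dist}(S,S')=r$. Recompute the field on $S$, ignoring cubes with $R_k>r$. The result is independent of the field on $S'$. It differs from the original with probability at most $|S|\sum_{R_k>r}\pi_k\le C|S|r^{-\theta}$, because $\chi\ge\rho\theta/N$. This proves (A4)(ii).

In Case 1, the densities of $x_Q+\ell_kO_{\mathbf i}$ are uniformly bounded and uniformly Lipschitz. The pair densities are at most $C+C\sum\pi_k\ell_k^{-d}<\infty$. For finite $p$, we also have $\sum\pi_kH_k^p<\infty$.

In Case 2, two given sites are assigned to distinct cubes of levels $k,k'$ with probability at most $\pi_k\pi_{k'}$. The pair densities are therefore at most
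$$C\Big(1+\sum\pi_k\ell_k^{-d}\Big)^2+C\sum\pi_k\ell_k^{-2d}<\infty.$$
Moreover $\sum\pi_kH_k^p\ell_k^{-d}<\infty$ for finite $p$, and $\sum\pi_kH_k^2\ell_k^{-d-\beta}<\infty$ for small $\beta$.

If $p=\infty$, then $|Y|\le2$. In both cases these bounds give (A3)(i), (A3)(ii) and (A4)(i). The Gaussian component gives (A3)(iii).

*The enumeration.* Distribute the binary digits of $i-1$ cyclically among $N$ coordinates, and add $(1,\dots,1)$ to obtain $s_i$. Each aligned dyadic cube is then visited in one consecutive run.

Consider the aligned cubes of side $2R_k$ whose runs lie in $(t,2t]$ in Case 1, and in $\mathcal W_t$ in Case 2. The number of active level-$k$ cubes contained in one of them is binomial. Its mean is $t^{1-\chi-\rho+o(1)}$ in Case 1 and $t^{\alpha-\chi-\rho+o(1)}$ in Case 2, and so tends to infinity.

Call such a cube *isolated* if it meets no other active cube of level at least $k$. Given that it is active, it fails to be isolated with probability at most $2^N\sum_{j\ge k}\pi_j\to0$. By the inequalities of Chebyshev and Markov, the number of isolated cubes is at least half the above mean with probability tending to one. All sites of an isolated cube are assigned to it.

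*The deviations.* Condition on everything except the signs. In Case 1, choose an isolated cube $Q$, let $n$ be the last index of its run, and let $x=x_Q$. Since $\rho<\alpha$, the run lies in $\mathcal W_n$. In Case 2, let $n=t$ and $x=0$.

Now $T_n(x)$ is a linear combination of independent signs. We have $\ell_k=o(h_t)$ and $K(0)\ne0$. By Lemma 1, the coefficient of $Q$ in Case 1, and of every isolated cube in Case 2, has modulus at least
$$cR_k^NH_kM_t^{-1/2}=t^{\rho+\tau-\mu+o(1)}.$$
The conditional variance is thus at least $t^{2(\rho+\tau-\mu)+o(1)}$ in Case 1 and $t^{ad-\chi+\rho+2\tau+o(1)}$ in Case 2. Both exponents are positive, the second by (4.13).

By the Paley–Zygmund inequality, a linear combination of independent signs is at least half its standard deviation in modulus with probability at least $3/16$. Hence, for some $\varepsilon>0$ and all large $t=2^k$,
$$\mathbb P\Big(\max_{t\le n\le2t}\sup_I|T_n|\ge t^{2\varepsilon}\Big)\ge\frac18.$$
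The event $\{\limsup n^{-\varepsilon}\sup_I|T_n|=\infty\}$ therefore has positive probability. Each of the underlying independent variables affects finitely many sites, so by (4.1) this is a tail event. It has probability one.

Finally, the Gaussian argument of Section 4.3 shows that $\sup_I|T_n^*|\le n^\varepsilon$ for all large $n$, almost surely. The band $J_n(x)=[-n^\varepsilon,n^\varepsilon]$ then gives $\mathcal D_m\to1$. ∎

## References

Amiri, A., Dabo-Niang, S., Yahaya, M., 2016. Nonparametric recursive density estimation for spatial data. C. R. Math. Acad. Sci. Paris 354, 205–210.

Bierens, H.J., 1983. Uniform consistency of kernel estimators of a regression function under generalized conditions. J. Amer. Statist. Assoc. 78, 699–707.

Bonnerjee, S., Karmakar, S., 2026. Strong approximations for dependent random fields. arXiv:2610.38202.

Bouzebda, S., Slaoui, Y., 2018. Nonparametric recursive method for kernel-type function estimators for spatial data. Statist. Probab. Lett., doi:10.1016/j.spl.2018.03.017.

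Carbon, M., Tran, L.T., Wu, B., 1997. Kernel density estimation for random fields. Statist. Probab. Lett. 36, 115–125.

Chang, J., Chen, X., Wu, M., 2024. Central limit theorems for high dimensional dependent data. Bernoulli 30; arXiv:2104.12929.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017a. Central limit theorems and bootstrap in high dimensions. Ann. Probab. 45, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017b. Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Doukhan, P., 1994. Mixing: Properties and Examples. Springer.

Doukhan, P., Louhichi, S., 1999. A new weak dependence condition and applications to moment inequalities. Stochastic Process. Appl. 84, 313–342.

Einmahl, U., Mason, D.M., 2000. An empirical process approach to the uniform consistency of kernel-type function estimators. J. Theoret. Probab. 13, 1–37.

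El Machkouri, M., 2011. Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. Stat. Inference Stoch. Process. 14, 73–84.

El Machkouri, M., Reding, L., 2021. On a class of recursive estimators for spatially dependent observations. Electron. J. Stat. 15, 4580–4624.

Galambos, J., Seneta, E., 1973. Regularly varying sequences. Proc. Amer. Math. Soc. 41, 110–116.

Huang, Y., Chen, X., Wu, W.B., 2014. Recursive nonparametric estimation for time series. IEEE Trans. Inform. Theory 60, 1301–1312.

Khoshnevisan, D., Levin, D.A., Méndez-Hernández, P.J., 2006. Exceptional times and invariance for dynamical random walks. Probab. Theory Related Fields 134, 383–416.

Kochen, S., Stone, C., 1964. A note on the Borel–Cantelli lemma. Illinois J. Math. 8, 248–251.

Kurisu, D., Kato, K., Shao, X., 2024. Gaussian approximation and spatially dependent wild bootstrap for high-dimensional spatial data. J. Amer. Statist. Assoc. 119; arXiv:2103.10720.

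Liu, T., Austern, M., 2022. Wasserstein-p bounds in the central limit theorem under weak dependence. arXiv:2209.09377.

Mokkadem, A., Pelletier, M., Slaoui, Y., 2009. The stochastic approximation method for the estimation of a multivariate probability density. J. Statist. Plann. Inference 139, 2459–2478.

Musta, E., Patilea, V., 2026. Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

Parzen, E., 1962. On estimation of a probability density function and mode. Ann. Math. Statist. 33, 1065–1076.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

Rosenblatt, M., 1956. Remarks on some nonparametric estimates of a density function. Ann. Math. Statist. 27, 832–837.

Tikhomirov, A.N., 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. 25, 790–809.

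Tran, L.T., 1990. Kernel density estimation on random fields. J. Multivariate Anal. 34, 37–53.

Wolverton, C.T., Wagner, T.J., 1969. Asymptotically optimal discriminant functions for pattern classification. IEEE Trans. Inform. Theory 15, 258–265.
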